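# Overestimated curvature in the subspace minimization conjugate gradient method: Sharp bounds for convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the subspace minimization conjugate gradient method with unit stepsizes on strictly convex quadratics with spectrum in $[\mu,L]$, when the curvature along the gradient is never underestimated. Dai and Kou (2016) proved linear convergence for estimates bounded by $M$, and suggested that the method makes up for a poor estimate at the next iteration. We show that, for fixed $\mu<L$, the worst-case convergence factor of the function values is $1-(3+o(1))\mu/M$ as $M\to\infty$. The lower bound holds in three dimensions with a Cauchy first step. Compensation does occur if $\kappa=L/\mu\ge2$ and the estimates are large enough and grow by at most a factor $R<((\kappa+1)/(\kappa-1))^2$ per iteration. Each pair of iterations then performs a nearly exact subspace minimization, and $O(\kappa\log(1/\eta))$ iterations give relative accuracy $\eta$, however large the estimates are. Three-dimensional examples show that this threshold for nearly exact minimization is sharp and that the order $\kappa$ cannot be improved. For every $R>1$ and sufficiently large $\kappa$, estimates confined to $[M/R,M]$ can still give the factor $1-O(1/M)$.

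**Keywords** conjugate gradient method, subspace minimization, Barzilai-Borwein method, convergence rate, lower bound

**MSC(2010)** 65K05, 90C20, 90C30

## 1 Introduction

Consider the problem of minimizing a quadratic function whose Hessian $A$ has its spectrum in $[\mu,L]$, where $\mu>0$, and write $\kappa=L/\mu$. After a translation, the problem is

$$\min f(x)=\tfrac12x^TAx,\qquad x\in\mathbb R^n. \tag{1.1}$$

Let $g_k=Ax_k$, $s_k=x_{k+1}-x_k$ and $y_k=As_k$. The subspace minimization conjugate gradient (SMCG) method of Yuan and Stoer [12] minimizes a quadratic model over $\Omega_k=\mathrm{Span}\{g_k,s_{k-1}\}$. The only coefficient of the model that gradient differences do not supply is $g_k^TAg_k$, and it is replaced by an estimate $\rho_k$. Dai and Kou [4] used the idea of Barzilai and Borwein [2] to obtain the BBCG3 choice

$$\rho_k=\lambda\,\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\,\|g_k\|^2,\qquad\lambda\ge1, \tag{1.2}$$

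and found it efficient without line searches for $\lambda=3/2$.

They also proved two theorems on the method with unit stepsizes. In two dimensions it terminates after a Cauchy first step, whatever the $\rho_k$ are [4, Theorem 3.1]. In any dimension, if

$$g_k^TAg_k\le\rho_k\le M\|g_k\|^2, \tag{1.3}$$

each iteration reduces $f$ by at least $\|g_k\|^2/(2(\sqrt L+\sqrt M)^2)$ [4, Theorem 3.3]. Hence

$$f(x_{k+1})\le\Big(1-\frac{\mu}{(\sqrt L+\sqrt M)^2}\Big)f(x_k). \tag{1.4}$$

This bound deteriorates with $M$, like that of the gradient method with stepsize $1/M$. Dai and Kou argued informally that SMCG is less sensitive than the gradient method, since the descent missed at one iteration can be collected at the next. This raises the question of how far the dependence on $M$ in (1.4) can be reduced.

Later work has developed SMCG methods with line searches for general functions (see, for example, [7, 10]), and the sharp rate of the Barzilai-Borwein gradient method is now known [11]. Exact minimization over $\Omega_k$ can lose finite termination if its initial direction is wrong [3, 8], and can then need order $\kappa\log(1/\eta)$ iterations for relative accuracy $\eta$ [6]. Termination without exact line searches is possible if curvature is kept along one more direction [1]. None of these results describes the effect of $M$, and we know of no earlier sharp form of (1.4).

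We prove the following results, where $M_k=\rho_k/\|g_k\|^2$.

* Under (1.3), the gain $\mu/M$ in (1.4) can be tripled asymptotically as $M\to\infty$, and no more (Theorems 3.1 and 3.2).
* If $\kappa\ge2$, the $M_k$ are large enough, and $M_{k+1}\le RM_k$ with $R<((\kappa+1)/(\kappa-1))^2$, then the compensation is nearly complete and no upper bound on $M_k$ is needed (Theorem 4.1). The same analysis covers (1.2) when $\lambda$ is at least a constant times $\kappa^{5/2}$. The resulting bound $O(\kappa\log(1/\eta))$ has the right order, even for constant $M_k$ (Theorem 4.4).
* Nearly complete compensation can fail for every $R$ above this threshold. For every $R>1$ and large $\kappa$, the slowdown in proportion to $M$ can return (Theorem 5.1).

Section 2 reviews the method and derives some identities. Sections 3, 4 and 5 prove the three groups of results in turn, and the last section lists open questions. Arithmetic is exact throughout.

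## 2 A review of the SMCG method

Write $G_k=\|g_k\|^2$ and $\Delta_k=\rho_ks_{k-1}^Ty_{k-1}-(g_k^Ty_{k-1})^2$. For $k\ge2$ the step is

$$s_k=\frac{(g_k^Ty_{k-1}\,g_k^Ts_{k-1}-s_{k-1}^Ty_{k-1}\,G_k)\,g_k+(g_k^Ty_{k-1}\,G_k-\rho_k\,g_k^Ts_{k-1})\,s_{k-1}}{\Delta_k}. \tag{2.1}$$

The first step is $s_1=-g_1/M_1$, which is the Cauchy step if $\rho_1=g_1^TAg_1$. The method stops if $g_k=0$. We always assume that $\rho_k\ge g_k^TAg_k$ and $\Delta_k>0$. Both conditions hold if $M_k>L$.

Let $\|x\|_A^2=x^TAx$, $F(x)=\|x\|_A^2=2f(x)$ and $F_k=F(x_k)$. Let $F_k^*$ be the minimum of $F$ on $x_k+\Omega_k$, where $\Omega_1=\mathrm{Span}\{g_1\}$. With $W=(\kappa-1)/(\kappa+1)$, the Kantorovich inequality (see [9]) can be written as

$$(v^TAv)^2\ge(1-W^2)\|v\|^2\|Av\|^2\quad\text{for all }v. \tag{2.2}$$

Taking $v=A^{1/2}x_k$ gives the steepest descent bound, and so $F_k^*\le W^2F_k$.

Put $u_1=0$ and $u_k=s_{k-1}/\|s_{k-1}\|_A$ for $k\ge2$, and define

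$$e_k=-g_k^Tu_k,\quad z_k=x_k+e_ku_k,\quad \hat g_k=Az_k,\quad b_k=g_k^TAu_k,\quad p_k=g_k-b_ku_k.$$

Thus $z_k$ minimizes $F$ on the previous search line, and $e_k^2=F_k-F(z_k)$ is the descent that remains on this line. Both $z_k$ and $p_k$ are $A$-conjugate to $u_k$. We also need

$$\omega_k=g_k^Tp_k=g_k^T\hat g_k=G_k+b_ke_k,$$

$$\alpha_k=\frac{\omega_k}{\rho_k-b_k^2},\qquad t_k=\frac{\|p_k\|_A^2}{\rho_k-b_k^2},\qquad h_k=\alpha_k\omega_k,\qquad S_k=\|s_k\|_A^2.$$

Since $\|p_k\|_A^2=g_k^TAg_k-b_k^2$, we have $0\le t_k\le\min\{1,L/M_k\}$. Also $h_k\ge0$. In proofs we often drop the index $k$ and mark the indices $k+1$ and $k+2$ by one and two primes.

**Lemma 2.1.** *If $g_k\ne0$, then $s_k\ne0$ and*

$$s_k=e_ku_k-\alpha_kp_k,\qquad S_k=e_k^2+t_kh_k,\qquad F_k-F_{k+1}=e_k^2+(2-t_k)h_k, \tag{2.3}$$

$$g_{k+1}^Tu_k=0,\qquad g_{k+1}^Tg_k=(1-t_k)\omega_k,\qquad e_{k+1}=(1-t_k)h_k/\sqrt{S_k}, \tag{2.4}$$

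$$F(z_{k+1})-F_k^*\le(e_k^2/S_k)(F_k-F_k^*). \tag{2.5}$$

*Proof.* Formula (2.1) reads $s=-\alpha g+(e+\alpha b)u$, and this also holds for $k=1$. Therefore $g^Ts=-e^2-h$. This number is negative, because $e=0$ implies $\omega=G$. Conjugacy now gives (2.3), $g'^Tu=0$ and $g'^Tp=(1-t)\omega$. Hence $g'^Ts=-(1-t)h$, and (2.4) follows.

If $p=0$, then $S=e^2$ and (2.5) is trivial. Otherwise $F-F^*=e^2+h/t$ and $F-F(z')=(e^2+h)^2/S$. The difference of these two numbers is $(1-t)^2(h/t)\,e^2/S$, which proves (2.5). □

The point $z_2$ is the Cauchy point for every $\rho_1$, and $g_2=(1-t_1)g_1+t_1\hat g_2$. Since $g_1^T\hat g_2=0$,

$$\omega_2=t_1\|\hat g_2\|^2. \tag{2.6}$$

When $z_k\neq0$, we write $r_k=e_k/\|z_k\|_A$.

**Lemma 2.2.** *Suppose that $A=I$ or $n=2$. If $z_k\ne0$, $e_k>0$ and $0<t_k<1$, then*

$$x_{k+1}=(1-t_k)z_k,\qquad r_{k+1}=\frac{t_k}{r_k},\qquad \frac{F_{k+1}}{F_k}=\frac{(1-t_k)^2}{1+r_k^2}. \tag{2.7}$$

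*Proof.* In both cases $p$ is parallel to $z$, so $p=\omega z/\|z\|_A^2$. Thus $\alpha p=tz$ and $h=t\|z\|_A^2$, which gives the first and third relations. By (2.4), $e'/\|x'\|_A=t/\sqrt{r^2+t^2}$, which gives the second. □

## 3 The worst-case rate of the SMCG method

By (2.4), $S_k$ and $e_{k+1}^2$ cannot both be small compared with $(1-t_k)h_k$. This guarantees a limited amount of compensation.

**Theorem 3.1.** *If (1.3) holds at every iteration, then*

$$F_k\le2\Big(1-\frac{3\mu}{(\sqrt{M+5L}+\sqrt{6L})^2}\Big)^{k-1}F_1. \tag{3.1}$$

*Proof.* Let $V_k=F_k-e_k^2/2$, so that $F_k/2\le V_k\le F_k$, and put $d=V_k-V_{k+1}$. By Lemma 2.1,

$$d=\tfrac12(e^2+e'^2)+(2-t)h=\tfrac12(S+e'^2)+(2-\tfrac32t)h.$$

The first expression gives $e^2\le2d$. The second, with $e'\sqrt S=(1-t)h$, gives $d\ge(3-\frac52t)h$. Since $(1+5t)(3-\frac52t)\ge3$ on $[0,1]$,

$$\omega^2=h(\rho-b^2)\le\tfrac d3\big(\rho-b^2+5\|p\|_A^2\big)\le\tfrac d3(M+5L)G.$$

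Now $G=\omega-be$ and $b^2\le LG$, so

$$\sqrt{3G}\le\sqrt d\,\big(\sqrt{M+5L}+\sqrt{6L}\big).$$

As $G\ge\mu F_k\ge\mu V_k$, the sequence $V_k$ contracts by the factor in (3.1). □

The constant 3 cannot be increased. The examples are well conditioned, and their estimates are constant from the third iteration on.

**Theorem 3.2.** *Let $M>\mu$ and $n\ge3$. There is $\tau>0$ with the following property. Suppose that the spectrum of $A$ lies in $[\mu,\mu+\tau]$, that $g_1,Ag_1,A^2g_1$ are linearly independent, and that the first step is the Cauchy step. Then, for some $\rho_2$ satisfying (1.3), the run with $M_k=M$ for all $k\ge3$ satisfies (1.3), never terminates, and has*

$$\frac{F_{k+1}}{F_k}>\frac{(1-\mu/M)^2}{1+\mu/M}>1-\frac{3\mu}M\qquad\text{for all }k\ge3. \tag{3.2}$$

*Proof.* Scale so that $\mu=1$. First let $A=I$, and take one step with estimate $M$ from a state $(x,u)$ with $r>0$. Here $b=-e$ and $p=z$, so

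$$t=t(r)=\frac1{M+(M-1)r^2}<\frac1M.$$

Let $r_*>0$ solve $r_*^2=t(r_*)$. Choose $\Lambda>1$ with $\Lambda^2r_*^2<1/M$, and put $\mathcal I=[r_*/\Lambda,\Lambda r_*]$. Since $t(r)$ is strictly decreasing, (2.7) gives three facts:

* if $r=r_*/\Lambda$, then $r'>\Lambda r_*$;
* if $r=\Lambda r_*$, then $r'<r_*/\Lambda$;
* if $r\in\mathcal I$, then $z'\ne0$ and $F'/F>(1-1/M)^2/(1+1/M)$.

The states with $\|x\|_A=\|u\|_A=1$ and $r\in\mathcal I$ form a compact set, and the step is continuous in $(A,x,u)$ and homogeneous in $x$. The three facts therefore remain true for all $A$ with spectrum in $[1,1+\tau]$, if $\tau\in(0,M-1)$ is small.

After the Cauchy step, $e_2=0$ and $p_2\ne0$. Thus $z_3$ is the point reached by two linear conjugate gradient steps. It does not depend on $\rho_2$, it is nonzero by the independence assumption, and $F(z_3)=F_2^*\le\tau^2F_2$. By (2.4),

$$r_3=(1-t_2)\sqrt{F_2/F(z_3)-1}.$$

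At $\rho_2=g_2^TAg_2$ we have $r_3=0$. At $\rho_2=MG_2$ we have $t_2\le(1+\tau)/M$, so $r_3>\Lambda r_*$ if $\tau$ is small. Hence the function $\rho_2\mapsto r_3$ maps some compact interval $\mathcal J_3$ onto $\mathcal I$.

If $r_k$ maps $\mathcal J_k$ onto $\mathcal I$, then $r_{k+1}$ is continuous on $\mathcal J_k$ and takes values on both sides of $\mathcal I$. It therefore maps a compact subinterval $\mathcal J_{k+1}$ onto $\mathcal I$. Any $\rho_2\in\bigcap_k\mathcal J_k$ has the required properties. □

**Remark 3.3.** Fix $\mu<L$, and let $\varrho(M)$ be the supremum of $\limsup_kF_k^{1/k}$ over all problems (1.1) and all runs satisfying (1.3). The two theorems give

$$\lim_{M\to\infty}M(1-\varrho(M))=3\mu.$$

For the gradient method with stepsize $1/M$ the limit is $2\mu$. Under (1.3) alone, the worst-case speedup over that method thus tends to exactly $3/2$. By [4, Theorem 3.1], the dimension three in Theorem 3.2 is the smallest possible.

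## 4 Slowly growing choices of $\rho_k$

### 4.1 Compensation at the next iteration

Suppose that $e_k=0$ and the estimates are large. Then $s_k$ is a short step in the right direction, and the next step nearly completes the line search. We show that the errors in this pattern do not build up. The hypothesis $e_l=0$ below always holds for $l=1$, and it holds for $l=2$ after a Cauchy step.

**Theorem 4.1.** *There is an absolute constant $C\ge2$ with the following property. Let $\kappa\ge2$, $R\ge1$ and $\delta=1-RW^2>0$. Suppose that $e_l=0$ and*

$$M_k\ge m\ge\frac{C\sqrt\kappa\,L}{\delta}\quad(k\ge l),\qquad M_{k+2}\le RM_{k+1}\quad(k=l,l+2,\ldots). \tag{4.1}$$

*Then, for $k=l,l+2,\ldots$ until termination,*

$$F_{k+2}-F_k^*\le\frac{C\kappa L^2}{m^2}(F_k-F_k^*). \tag{4.2}$$

*In particular, $F_{k+2}\le\frac12(1+W^2)F_k$ for these $k$.*

*Proof.* Scale so that $L=1$, and put $\varepsilon=1/m$. Then $\|Av\|\le\|v\|_A\le\|v\|$ for all $v$. At each index from $l$ on, we have $F\le\kappa G$, $b^2\le G$, $t\le\varepsilon$ and $\rho-b^2=(1+O(\varepsilon))MG$, where $M$ now denotes the current estimate. All implied constants in this proof are absolute. Note that $R\le9$.

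For $k-l$ even, we follow the quantities $Me/\|g\|$ and

$$\xi=g^T\hat g'/e'^2.$$

In Steps 1–3 we assume that $Me\le\|g\|$ and that $\varepsilon$ is below a small absolute constant. In Step 3 we assume the same of $\kappa|\xi|$.

*Step 1: The short step.* Since $|be|\le\varepsilon G$,

$$\omega=(1+O(\varepsilon))G,\qquad\alpha=(1+O(\varepsilon))/M,\qquad S=O(G/M^2). \tag{4.3}$$

Write $H=\|\hat g'\|^2$. From $\|g'-g\|\le\sqrt S$, (2.4) and $\|\hat g'\|\le\|g'\|+e'$, we get

$$G'=(1+O(\varepsilon))G,\qquad G'=O(e'^2),\qquad H=O(e'^2),\qquad e'^2\le F'\le\kappa G'. \tag{4.4}$$

In particular $e'>0$, so $\xi$ is defined. Since $g'^Tu=0$ and $u^TAs=e$,

$$\hat g'^Tu=ee'/\sqrt S. \tag{4.5}$$

Insert $s=-\alpha g+(e+\alpha b)u$ into $\hat g'^Ts=0$, and use (4.5) and (2.4). This gives the exact formula

$$\xi=\frac{v(v+b)}{(1-t)\omega},\qquad\text{where }v=e/\alpha. \tag{4.6}$$

Next, $g'=(1-\vartheta)g+\vartheta\hat g'$ with $\vartheta=S/(e^2+h)\in(0,1]$, and

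$$\vartheta\le S/h\le h/e'^2=O(\varepsilon G'/e'^2).$$

Hence $\omega'=(1-\vartheta)\xi e'^2+\vartheta H$. Put $X=|\omega'|/e'^2$, $Y=G'H/e'^4$ and $c=|\omega'|/G'$. By (4.4),

$$Y=O(1),\qquad X\le|\xi|+O(\varepsilon Y),\qquad c\le\kappa|\xi|+O(\varepsilon). \tag{4.7}$$

If $H=0$, then $z'=0$ and $\alpha'=0$, so the method terminates at $x''=0$. Assume from now on that $H>0$.

*Step 2: An angle bound.* Let $\gamma=\omega'^2/(G'H)\le1$. The vector $\hat g'$ is orthogonal to $u'$. By (2.2), the sine of the angle between $u'$ and $\hat g'-g'=e'Au'$ is at most $W$. Therefore

$$(H-\omega')^2\le W^2H\,(H-2\omega'+G').$$

Expanding gives $\omega'^2\le W^2HG'+(1-W^2)(2\omega'H-H^2)$, and so

$$\gamma\le W^2+2c. \tag{4.8}$$

*Step 3: The long step.* We have $\|\alpha'p'\|_A=O(\varepsilon c\|g'\|)=O(\varepsilon\sqrt H)$. Since $x''=z'-\alpha'p'$ and $s'=e'u'-\alpha'p'$, it follows that

$$\|x''-z'\|_A=O(\varepsilon\sqrt H),\qquad\|u''-u'\|_A=O(\varepsilon), \tag{4.9}$$

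$$G''=(1+O(\varepsilon))H,\qquad\sqrt{S'}=(1+O(\varepsilon))e',\qquad e''=(1+O(\varepsilon))\frac{\gamma H}{M'e'}. \tag{4.10}$$

Now use $M''\le RM'$, which gives $M''e''\le(1+O(\varepsilon))R\gamma H/e'$. By (4.4) and (4.7),

$$\frac{(M''e'')^2}{G''}=O\Big(\frac{\gamma H}{e'^2}\Big)=O\Big(\frac{X^2e'^2}{G'}\Big)=O(\kappa\xi^2+\varepsilon^2). \tag{4.11}$$

So Step 1 applies at the index $k+2$. It gives

$$\omega''=(1+O(\varepsilon))H,\qquad0\le v''\le(1+O(\varepsilon))R\gamma H/e'.$$

By (2.4),

$$b''=\frac{g''^T(g''-g')}{\sqrt{S'}}=\frac{G''-(1-t')\omega'}{\sqrt{S'}}.$$

Substituting into (4.6), and using $\gamma H=c|\omega'|$, we obtain

$$|\xi''|\le(1+O(\varepsilon))R\gamma\,\frac{|\omega'|+O(H)}{e'^2}=(1+O(\varepsilon))R\,(\gamma+O(c))X.$$

Moreover, $(\gamma+c)Y=X^2+XH/e'^2=O(X)=O(|\xi|+\varepsilon)$. Thus (4.7) and (4.8) yield, for an absolute constant $K$,

$$|\xi''|\le\big(1-\delta+K(\varepsilon+\kappa|\xi|)\big)|\xi|+K\varepsilon^2. \tag{4.12}$$

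*Step 4: Induction.* Put $\bar\xi=2K\varepsilon^2/\delta$. By (4.1),

$$\varepsilon\le\delta/C,\qquad\kappa\bar\xi\le2K\delta/C^2,\qquad\kappa\bar\xi^2\le4K^2\varepsilon^2/C^2.$$

Take $C$ so large that the smallness assumptions hold whenever $|\xi|\le\bar\xi$, and that $K(\varepsilon+\kappa\bar\xi)\le\delta/2$. At the index $l$ we have $e=0$, and so $\xi=0$ by (4.6). Then (4.11) and (4.12) show inductively that

$$|\xi_k|\le\bar\xi,\qquad M_ke_k=O(\varepsilon)\|g_k\|\qquad(k=l,l+2,\ldots). \tag{4.13}$$

Finally, $S\ge\alpha^2\|p\|^2/\kappa\ge\alpha^2\omega^2/(\kappa G)$. By (4.3) and (4.13),

$$e^2/S=O(\kappa\varepsilon^2). \tag{4.14}$$

Since $F''\le F(z')$ by (2.3), inequality (4.2) follows from (2.5) for large $C$. The last assertion follows from $C\kappa L^2/m^2\le1/2$ and $F_k^*\le W^2F_k$. □

### 4.2 Constant and Barzilai-Borwein choices

Theorem 4.1 even allows the estimates to grow geometrically. It also covers two natural rules.

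**Corollary 4.2.** *There is an absolute constant $C'$ such that, for $\kappa\ge2$ and $0<\eta\le1/2$, each of the following methods attains $F_k\le\eta F_1$ within $O(\kappa\log(1/\eta))$ iterations, with an absolute implied constant:*

(a) *$M_k=M\ge C'\kappa^{3/2}L$ for $k\ge2$, after the Cauchy step or the step $-g_1/M$;*

(b) *the choice (1.2) with $\lambda\ge C'\kappa^{5/2}$, after the Cauchy step.*

*Proof.* We have $1-W^2\ge1/\kappa$, so (a) follows with $R=1$.

For (b), scale so that $L=1$. Then $M_k=\lambda\|Au_k\|^2$ and $\|Au_k\|\ge\kappa^{-1/2}$. Take $l=2$, $m=\lambda/\kappa$ and $R=1/W$, so that $\delta=2/(\kappa+1)$. The first condition in (4.1) holds for large $C'$. The second is verified within the induction, because (4.9) is obtained before $M''\le RM'$ is used. Indeed, (4.9) gives

$$M''/M'\le1+O(\sqrt\kappa\,\varepsilon)\le1+O\big(1/(C'\kappa)\big)\le R.\qquad\square$$

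On a fixed problem and over a fixed number of iterations, large estimates reproduce the linear conjugate gradient method at half speed.

**Corollary 4.3.** *Fix $A$, $R$ and $j\ge1$. Let $\bar x_0,\ldots,\bar x_j$ be linear conjugate gradient iterates, of which the first $j$ are nonzero. Consider runs satisfying the hypotheses of Theorem 4.1 with $l=1$, $m\to\infty$ and $x_1\to\bar x_0$. Then*

$$x_{2j+1}\to\bar x_j,\qquad u_{2j+1}\to\frac{\bar x_j-\bar x_{j-1}}{\|\bar x_j-\bar x_{j-1}\|_A}.$$

*Proof.* Use induction on $j$, and let $k=2j-1$. For $j>1$ the limits of $g_k$ and $u_k$ are nonzero and orthogonal. Hence, for every $j\ge1$, the minimizer of $F$ on $x_k+\Omega_k$ tends to $\bar x_j$. Its squared $A$-distance from $z_{k+1}$ is $F(z_{k+1})-F_k^*$, which tends to zero by (2.5) and (4.14). Since $u_{k+1}$ is the direction of $z_{k+1}-x_k$, the result follows from (4.9). □

### 4.3 A lower bound for constant choices

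Corollary 4.3 might suggest that $\kappa$ can be replaced by $\sqrt\kappa$ in Corollary 4.2(a) when $M$ is large. This is false.

**Theorem 4.4.** *Let $\kappa\ge1000$ and $A=\mathrm{diag}(1,\kappa,2)$. There is $c_0=c_0(\kappa)>0$ such that, for every sufficiently large $M$, some run with $M_k=M$ for all $k\ge1$ satisfies*

$$F_{2j+5}\ge c_0M^{-4}(1-100/\kappa)^jF_1>0\qquad(0\le j\le c_0M).$$

*In particular, for $\eta=M^{-5}$ and large $M$, this run needs $\Omega(\kappa\log(1/\eta))$ iterations to attain $F_k\le\eta F_1$, with an absolute implied constant.*

*Proof.* Implied constants in this proof may depend on $\kappa$.

*Step 1: An invariant of exact subspace minimization.* For a state $(x,u)$ with $x\ne0$ and $\|u\|_A=1$, put

$$q=bu/G,\qquad D(x,u)=x^Tq+F(x)\|q\|^2.$$

Along a standard conjugate gradient run $D=0$, which is a form of the error identities of Hestenes and Stiefel [5].

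Suppose that $g^Tu=0$, and put $q^+=q-g/G$. The minimizer of $F$ on $x+\mathrm{Span}\{g,u\}$ is $x^+=x+\sigma q^+$, where

$$\sigma=\|q^+\|_A^{-2}=F(x)-F(x^+).$$

Since $\|q^+\|^2=\|q\|^2+1/G$ and $x^Tg=F(x)$,

$$D(x,u)=x^Tq^++F(x)\|q^+\|^2=(x^+)^Tq^++F(x^+)\|q^+\|^2. \tag{4.15}$$

Let $u^+=q^+/\|q^+\|_A$ and $g^+=Ax^+$. We have $\sigma(g^+)^TAq^+=(g^+)^T(g^+-g)=\|g^+\|^2$. So, if $x^+\neq0$, the vector $q$ of the state $(x^+,u^+)$ is $q^+$, and $D(x^+,u^+)=D(x,u)$.

As the smallest eigenvalue of $A$ is 1, (4.15) also gives

$$D\le\tfrac14+2F(x)\|q^+\|^2\le\tfrac14+2F(x)/\sigma.$$

Consequently,

$$D(x,u)\ge\kappa/39\quad\Longrightarrow\quad F(x^+)\ge(1-80/\kappa)F(x). \tag{4.16}$$

*Step 2: Four iterations can make $D$ large.* Take $g_1=(\sqrt\kappa,1,\zeta)^T$ with $0\le\zeta\le1$. This is not an eigenvector, so (2.6) gives $\omega_2=\Omega(M^{-1})$ uniformly in $\zeta$. Then (4.10) gives $e_3=\Omega(M^{-3})$, and (4.3)–(4.5) give $\|\hat g_4\|=\Omega(Me_3)$. By (4.10) again,

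$$F_5=\Omega(M^{-4})F_1. \tag{4.17}$$

Write $A^{1/2}x_5=(X_1,X_2,X_3)^T$ and $E=2X_3^2-\kappa(X_1^2+X_2^2)$. This is a continuous function of $\zeta$, and it is negative at $\zeta=0$.

For fixed $\zeta>0$, Corollary 4.3 shows that $x_5$ tends to the nonzero iterate $\bar x_2$ as $M\to\infty$. The gradient at $\bar x_2$ is orthogonal to $g_1$ and $Ag_1$, so its direction approaches the third axis as $\zeta\to0$. Thus $E>0$ for each small fixed $\zeta>0$ and all large $M$. We can therefore choose $\zeta=\zeta(M)\to0$ with $E=0$.

For $\zeta=0$, the vector $A^{1/2}\bar x_1$ is parallel to $(1,-1,0)^T$, and $\bar x_2=0$. By Corollary 4.3, along the chosen runs $A^{1/2}u_5\to\pm(1,-1,0)^T/\sqrt2$. Also $e_5/\|x_5\|_A\to0$ by (4.13). Hence every limiting direction of $A^{1/2}z_5$ is parallel to $(1,1,\pm\sqrt\kappa)^T$.

The function $D$ is unchanged when $x$ is scaled or $u$ is negated. So at the limiting states we may take

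$$F=2+\kappa,\quad G=1+3\kappa,\quad b=\frac{1-\kappa}{\sqrt2},\quad x^Tu=\frac{1-1/\kappa}{\sqrt2},\quad\|u\|^2\ge\frac12.$$

At these states

$$D\ge-\frac16+\frac{\kappa(\kappa-1)^2}{4(1+3\kappa)^2}\ge\frac\kappa{37}.$$

So $D(z_5,u_5)\ge\kappa/38$ for large $M$.

*Step 3: $D$ changes slowly.* Let $k$ be odd, scale so that $F_k=1$, and suppose that $D(z_k,u_k)\ge\kappa/39$. Let $(z^+,u^+)$ result from the exact step of Step 1 applied to $(z_k,u_k)$.

The subspace minimizer is a smooth function of $(x,u)$ near the compact set of $A$-orthonormal pairs. Hence (2.5), (4.13) and (4.14) give $z_{k+1}=z^++O(1/M)$. The length of $z^+-z_k$ is bounded away from zero by (2.2). With (4.9) and (4.13), we obtain

$$x_{k+2}=z^++O(1/M),\qquad(z_{k+2},u_{k+2})=(z^+,u^+)+O(1/M).$$

By (4.16), $F_{k+2}\ge(1-100/\kappa)F_k$ for large $M$. Since $D$ is smooth away from $x=0$, we also have

$$D(z_{k+2},u_{k+2})\ge D(z_k,u_k)-O(1/M).$$

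Starting from $k=5$, the argument can be repeated $\Omega(M)$ times. Together with (4.17), this proves the theorem. □

## 5 Fluctuating choices of $\rho_k$

We now show that the condition $RW^2<1$ cannot be replaced by one that allows $RW^2>1$. We also show that, for large $\kappa$, small fluctuations can bring back the dependence on $M$. All estimates after the first lie in $[M/R,M]$, so $M_{k+1}\le RM_k$ for $k\ge2$.

**Theorem 5.1.** *Let $R>1$, $\mu<L$ and $A=\mathrm{diag}(\mu,L,(\mu+L)/2)$. Consider runs with a Cauchy first step and $M/R\le M_k\le M$ for all $k\ge2$.*

(a) *If $RW^2>1$, there is $c_1>0$ such that, for every sufficiently large $M$, some such run has $F_{k+2}-F_k^*\ge c_1F_k>0$ at an even index $k$.*

(b) *There is $\kappa_0(R)$ such that, if $\kappa\ge\kappa_0(R)$ and $M$ is sufficiently large, some such run satisfies*

$$F_{k+1}\ge(1-3RL/M)F_k>0\qquad\text{for all large }k. \tag{5.1}$$

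The proof first amplifies the small error (2.6) in the plane. It then uses a third variable to supply the Cauchy first step.

### 5.1 A two-dimensional construction

Let $A_0=\mathrm{diag}(\mu,L)$. By the angle of $x\in\mathbb R^2$ we mean the polar angle of $A_0^{1/2}x$. Define

$$a(\theta)=\mu\cos^2\theta+L\sin^2\theta,\qquad\Gamma(\theta,\theta')=1-\frac{\mu L\sin^2(\theta'-\theta)}{a(\theta)a(\theta')}.$$

Then $\Gamma$ is the squared cosine between the gradients at points with angles $\theta$ and $\theta'$. For $\Lambda>1$ and $j\in\mathbb Z$, put

$$\psi_j=\sum_{i=-\infty}^{j-1}\arctan\Lambda^i.$$

**Lemma 5.2.** *Let $\Lambda>1$, $\theta_*\in(0,\pi/2)$ and $J\in\mathbb Z$ satisfy*

$$\inf_{j\le J,\ i\in\mathbb Z}\Gamma\Big(\theta_*-\psi_j+\frac{i\pi}2,\ \theta_*-\psi_{j+1}+\frac{(i+1)\pi}2\Big)>\frac{\Lambda^2}R. \tag{5.2}$$

*For every sufficiently large $M$, there is a run for $A_0$, with all $M_k\in[M/R,M]$, that reaches an even index $K\ge4$ with $r_K=\Lambda^{-J}$. Moreover, Lemma 2.2 applies at the indices $2,\ldots,K$.*

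*Proof.* Implied constants are independent of $M$ and $k$. Take $M_k=M$ for odd $k$ and for $k=2$.

Choose $x_1$ in the open fourth quadrant, with $g_1$ orthogonal to the gradient at a point of angle $\theta_*$. A Cauchy step keeps the sign of the first coordinate and reverses that of the second. Hence $z_2$ has angle $\theta_*$, and $\det(x_2,u_2)>0$.

While (2.7) applies, $\det(x_{k+1},s_k)=(1-t_k)e_k\det(x_k,u_k)$, so the orientation is preserved. The angles $\theta_k$ of $x_k$ then satisfy

$$\theta_{k+1}=\theta_k+\arctan r_k.$$

Here $\theta_{k+1}$ is the angle of $z_k$ and does not depend on $M_k$. Put $\Gamma_k=\Gamma(\theta_k,\theta_{k+1})$. From $\|p_k\|_A^2=\omega_k^2/\|z_k\|_A^2$ we get

$$t_k=(1+O(1/M))\,\Gamma_k\,a(\theta_{k+1})/M_k.$$

Suppose that $k$ is even, $\Gamma_k>0$, and $r_k$ is bounded below by a fixed positive number. Then $0<r_{k+1}=O(1/(Mr_k))$. Hence $\Gamma_{k+1}=1+O(1/M)$ and $a(\theta_{k+2})=a(\theta_{k+1})+O(1/M)$, and (2.7) gives

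$$\frac{r_k}{r_{k+2}}=\frac{t_k}{t_{k+1}}=(1+O(1/M))\,\Gamma_k\,\frac M{M_k}. \tag{5.3}$$

As $M\to\infty$, $r_2$ has a positive limit, while $\Gamma_2$ is positive and tends to zero by (2.6). Thus $r_4\to\infty$ and $\theta_4\to\theta_*$. Choose the integer $N$ with $\Lambda^{N+1}\le r_4<\Lambda^{N+2}$.

For $j=-N-1,\ldots,J-1$ in turn, put $k=2(j+N)+6$. We shall choose $M_k$ so that $r_{k+2}=\Lambda^{-j-1}$. The required ratio $r_k/r_{k+2}$ always lies in $[\Lambda,\Lambda^2)$.

Suppose that the earlier choices have been made. The odd indices have contributed a total angle

$$O\Big(M^{-1}\sum_{i\le J}\Lambda^i\Big)=O(1/M).$$

Also $\arctan r_4=\pi/2-O(\Lambda^{-N})$ and $\arctan\Lambda^{-i}=\pi/2-\arctan\Lambda^i$. Therefore $(\theta_k,\theta_{k+1})$ differs from a pair in (5.2) by $O(1/M+\Lambda^{-N})=o(1)$, uniformly in $j\le J$.

By (5.2), the ratio (5.3) exceeds $\Lambda^2$ at $M_k=M/R$. Since $\Gamma_k\le1$, it is less than $\Lambda$ at $M_k=M$. By continuity, a suitable $M_k$ exists. Finally, take $K=2(J+N)+6$ and $M_K=M$. □

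### 5.2 Proof of the lower bounds

The next lemma, valid in any dimension, shows that slow convergence can be maintained. Put $\varphi_k=Me_k^2/(\sqrt R\,G_k)$.

**Lemma 5.3.** *For each $R>1$ there is $\nu>0$ with the following property. If*

$$\frac L{\nu M}\le\varphi_k\le\frac{\nu M}L \tag{5.4}$$

*at some index $k$, then $M_k,M_{k+1},\ldots$ can be chosen in $[M/R,M]$ so that (5.1) holds.*

*Proof.* Scale so that $L=1$. Implied constants depend only on $R$. Condition (5.4) gives

$$1/M\le\nu,\qquad e^2=O(\nu)G,\qquad G/M^2=O(\nu)e^2.$$

Take $M_k=M/\beta$ with $\beta\in[1,R]$. For small $\nu$,

$$t=O(1/M),\quad h=(1+O(\sqrt\nu))\frac{\beta G}M,\quad S=(1+O(\nu))e^2,\quad G'=(1+O(\sqrt\nu))G.$$

By (2.4),

$$\log\varphi_{k+1}=-\log\varphi_k+\log(\beta^2/R)+O(\sqrt\nu).$$

So, for small $\nu$, $\log\varphi_{k+1}$ can be given any value within $\frac12\log R$ of $-\log\varphi_k$. Choose the value closest to zero. This preserves (5.4), and after finitely many steps $\varphi_k$ stays equal to 1. From then on, (2.3) gives

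$$F_k-F_{k+1}\le\big(\sqrt R+2R+O(\sqrt\nu)\big)G_k/M\le3RF_k/M$$

if $\nu$ is small enough. □

*Proof of Theorem 5.1.* We first embed a run of Lemma 5.2 in $\mathbb R^3$. Let $\bar a=(\mu+L)/2$, and for $\zeta>0$ start from

$$\tilde x_1=\big(\zeta(I-A_0/\bar a)^{-1}x_1,\ 1\big).$$

The Cauchy stepsize is $1/\bar a+O(\zeta^2)$. As $\zeta\to0$, therefore,

$$\tilde x_2/\zeta\to(x_1,0),\qquad\tilde u_2\to(0,0,-\bar a^{-1/2}).$$

At this limiting state $e=b=0$, so the step (2.3) with estimate $M_1$ is $(-g_1/M_1,0)$.

Take $\tilde M_{k+1}=M_k$. For a fixed estimate above $L$, the step is continuous in the state when $x\ne0$, and it is homogeneous in $x$. Hence, for fixed $M$,

$$\tilde x_{k+1}/\zeta\to(x_k,0),\qquad\tilde u_{k+1}\to(u_k,0)\qquad(2\le k\le K+1). \tag{5.5}$$

(a) Choose $\Lambda>1$ with $\Lambda^2<RW^2$, and let $\theta_*=\pi/4$. We have $\psi_j\to0$ as $j\to-\infty$, and

$$\Gamma\Big(\frac\pi4+\frac{i\pi}2,\ \frac\pi4+\frac{(i+1)\pi}2\Big)=1-\frac{4\mu L}{(\mu+L)^2}=W^2.$$

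So (5.2) holds when $J$ is sufficiently negative. In the planar run, $r_{K-1}=t_{K-1}/r_K=O(1/M)$. By (2.7),

$$F_{K+1}/F_{K-1}\to(1+\Lambda^{-2J})^{-1}\qquad(M\to\infty).$$

Since $t_{K-1}>0$, the vectors $g_{K-1}$ and $u_{K-1}$ span the plane, and $F_{K-1}^*=0$. By (5.5), the three-dimensional run with small $\zeta$ satisfies (a) at the even index $K$, with $c_1=\frac12(1+\Lambda^{-2J})^{-1}$.

(b) Let $\Lambda=R^{1/4}$. Modulo $\pi/2$, the sequence $\psi_j$ converges as $j\to-\infty$ and as $j\to+\infty$, so its closure is countable. Choose $\theta_*\in(0,\pi/2)$ at a distance $d>0$ from this closure, modulo $\pi/2$. The number $d$ depends only on $R$.

At all the angles in (5.2) we have $a(\theta)\ge L\sin^2d$, and so

$$\Gamma\ge1-\frac1{\kappa\sin^4d}.$$

If $\kappa\ge\kappa_0(R)$, with $\kappa_0(R)$ large enough, this exceeds $R^{-1/2}=\Lambda^2/R$. Then (5.2) holds for every $J$.

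Choose $J$ with $\kappa\Lambda^{-2J}<\nu$. Since $r_K=\Lambda^{-J}$ and $\mu F_K\le G_K\le LF_K$,

$$(1+\Lambda^{2J})^{-1}\le Le_K^2/G_K<\nu.$$

For large $M$, both inequalities in (5.4) are therefore strict at the index $K$. By (5.5), they hold at the index $K+1$ of the three-dimensional run when $\zeta$ is small. Lemma 5.3 completes the proof. □

## 6 Conclusions and discussions

On strictly convex quadratics, the effect of overestimating the curvature in the unit-step SMCG method depends on how the estimates vary. Under (1.3) alone, the worst-case factor is $1-(3+o(1))\mu/M$. Under the hypotheses of Theorem 4.1, the compensation proposed in [4] is nearly complete and the size of the estimates drops out of the bound. The threshold for nearly complete compensation is the growth ratio $((\kappa+1)/(\kappa-1))^2$.

The lower bounds use specially chosen estimates or starting points, so they do not describe typical runs. Our results also do not cover the value $\lambda=3/2$ used in [4]. The following questions are left open here.

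(1) Does (4.2) have an analogue when $RW^2=1$?

(2) What is the smallest $\kappa_0(R)$ in Theorem 5.1(b)? A rate independent of $M$ might survive beyond the threshold for nearly complete compensation.

(3) Does the bound in Corollary 4.2(a) hold for every constant $M>L$?

(4) Very large estimates produce small gradient differences. How large can the estimates be before rounding errors destroy the compensation?

## References

1. Ansari-Önnestam A, Forsgren A. Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems. arXiv:2407.03072
2. Barzilai J, Borwein J M. Two-point step size gradient methods. IMA J Numer Anal, 1988, 8: 141–148
3. Crowder H, Wolfe P. Linear convergence of the conjugate gradient method. IBM J Res Develop, 1972, 16: 431–433
4. Dai Y H, Kou C X. A Barzilai-Borwein conjugate gradient method. Sci China Math, 2016, 59: 1511–1524
5. Hestenes M R, Stiefel E. Methods of conjugate gradients for solving linear systems. J Res Nat Bur Stand, 1952, 49: 409–436
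6. Kuruzov I, Dorofeev I, Gasnikov A. Forgetting matters: When subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727
7. Liu H W, Liu Z X. An efficient Barzilai-Borwein conjugate gradient method for unconstrained optimization. J Optim Theory Appl, 2019, 180: 879–906
8. Powell M J D. Some convergence properties of the conjugate gradient method. Math Program, 1976, 11: 42–49
9. Sun W, Yuan Y. Optimization Theory and Methods: Nonlinear Programming. New York: Springer, 2006
10. Sun W M, Liu H W, Liu Z X. A regularized limited memory subspace minimization conjugate gradient method for unconstrained optimization. arXiv:2301.02863
11. Yang S, Yuan Y. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839
12. Yuan Y, Stoer J. A subspace study on conjugate gradient algorithms. Z Angew Math Mech, 1995, 75: 69–77
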